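# Anonymous Item Pricing with Value Maximizers: A Tight Revenue Guarantee for Many Items

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the revenue of anonymous posted prices when buyers are ROI-constrained value maximizers. For one item, Deng, Mirrokni and Zhang showed that an anonymous price extracts a $\frac12(1-1/e)\approx0.316$ fraction of the optimal welfare as revenue, and Jiang and Skoulakis improved the constant to $1/e$. We remove the restriction to one item. For additive buyers and any number of items, we determine the exact ratio of static anonymous item prices: it is $1/(1+\sum_{k\ge1}k!/k^k)\approx0.3472$. For XOS buyers, who may also have budgets, we obtain a revenue ratio of $0.3178$. The earlier guarantee for XOS value maximizers was $1/4$, and it concerned welfare only. When items are exchangeable, and in particular when there is just one, a single price achieves $9/23>1/e$.

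## 1 Introduction

An autobidder typically maximizes the value it acquires, subject to a return on investment (ROI) constraint: on average, it may not pay more than it receives. Deng, Mirrokni and Zhang [2022] asked how well posted prices perform with such buyers. Their main theorem says that, with one item, the anonymous price $\frac12\mathbb E[\max_i v_i]$ earns at least $\frac12(1-1/e)\cdot\mathbb E[\max_i v_i]$. Jiang and Skoulakis [2026] obtained the ratio $1/e$ with a better price, again for one item.

**From one item to many.** With several items, less is known. For XOS valuations, Deng et al. prove a ratio of $1/4$ for welfare and give no revenue bound. Kroll and Reiffenhäuser [2026] show that $1/4$ is tight for those prices, and that rescaling them does not help.

**Why items cannot be treated separately.** Even an additive buyer has only one ROI constraint. She spends the surplus from one item on other items, which may be nearly worthless to her and valuable to a later buyer. A single-item guarantee therefore cannot be applied item by item. This leads to our question: *what fraction of the optimal welfare can anonymous item prices extract as revenue when the number of items is arbitrary?*

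### 1.1 Our Results

Each of our three revenue guarantees contains the setting of the main theorem of Deng et al. as a special case, and has a larger constant. We begin with exchangeable items, such as identical units.

**Proposition 1** (Informal Version of Proposition 2)**.** *With exchangeable items and XOS buyers, one price extracts a $9/23\approx0.391$ fraction of the optimal welfare as revenue.*

Our main results concern additive buyers and heterogeneous items. First, no choice of prices preserves the single-item ratio of $1/e\approx0.368$. Let
$$C=1+\sum_{k\ge1}\frac{k!}{k^k}=2.87985\ldots$$

**Theorem 1** (Informal Version of Theorem 4)**.** *With additive buyers, anonymous item prices cannot guarantee more than a $1/C\approx0.3472$ fraction of the optimal welfare, as revenue or as welfare.*

Second, this ratio is attained, by explicit prices that do not depend on the arrival order.

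**Theorem 2** (Informal Version of Theorem 5)**.** *With additive buyers and any number of items, anonymous item prices extract a $1/C$ fraction of the optimal welfare as revenue.*

The method extends to combinatorial auctions.

**Theorem 3** (Informal Version of Theorem 6 and Proposition 3)**.** *With XOS buyers, with or without budgets, anonymous item prices extract a $0.3178$ fraction of the optimal (liquid) welfare as revenue. If the buyers' constraints must hold in every realization, the same ratio holds for welfare, improving on $1/4$.*

We do not show that the constants in Proposition 1 and Theorem 3 are optimal. Our prices also use more information than those of Deng et al., namely one distribution per item rather than one expectation.

### 1.2 Further Related Work

**Pricing with value maximizers.** Jiang and Skoulakis [2026] reduce value maximizers to regular utility maximizers, and their result covers mixed populations, which we do not consider. They also state an upper bound of about $1/2.62<9/23$ for pure value maximizers. That construction (their Corollary 5.2) uses virtual values of triangular distributions as values, and these can be negative. Proposition 2 shows that the bound does not hold for nonnegative values. Liu, Shen and Wang [2026] obtain half of the first-best revenue from market-clearing prices, but with public values and an allocation coordinated by the seller.

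**Anonymous pricing and prophet inequalities.** We borrow several ideas. Bounding demand at every price by the best revenue, as in Section 3, is the approach of Alaei et al. [2019] and Jin et al. [2019]. The resampling argument in Lemma 2 is due to Feldman, Gravin and Lucier [2015]. Bounding welfare once through sold items and once through unsold items, as in Lemma 4, follows Deng et al. [2022]. Fotakis, Lotidis and Podimata [2019] prove a related $1/4$ bound for budgeted utility maximizers. Our hard instance uses binary buyers, as Deng et al. do, in a triangular pattern reminiscent of Karp, Vazirani and Vazirani [1990]. The new ingredients are a family of prices sharing one parameter, the inequalities in Lemmas 5 and 6, and the matching construction.

## 2 Preliminaries

**Basic setup.** There are $m$ items and $n$ buyers. The valuations $v_i:2^{[m]}\to\mathbb R_+$ are independent across buyers, with $\mathbb E[v_i([m])]<\infty$. One buyer's values for different items may be arbitrarily correlated. A valuation is *additive* if $v_i(S)=\sum_{j\in S}v_{ij}$, and *XOS* if it is a maximum of nonnegative additive functions. All valuations below are XOS.

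The seller posts prices $p_1,\dots,p_m\ge0$, and we write $p(S)=\sum_{j\in S}p_j$. An adversary who knows the distributions and prices then fixes the arrival order, and we number the buyers in that order. Let $A_i$ be the set of items available to buyer $i$, which is independent of $v_i$. Let $a_{ij}=\Pr[j\in A_i]$, and let $u_j=a_{n+1,j}$ be the probability that item $j$ is never sold.

**ROI-constrained value maximizers.** Values are scaled so that all target ratios are $1$. Buyer $i$ has a budget $B_i$, which is $\infty$ unless budgets are explicitly allowed. She chooses a possibly randomized map from $(v_i,A_i)$ to a bundle $S_i\subseteq A_i$ that solves
$$\text{maximize}\quad \mathrm{Val}_i=\mathbb E[v_i(S_i)]\qquad\text{subject to}\quad \mathrm{Pay}_i=\mathbb E[p(S_i)]\le\min\{\mathrm{Val}_i,B_i\}.$$
A best response exists because the achievable pairs $(\mathrm{Val}_i,\mathrm{Pay}_i)$ form a compact set. For $m=1$ and $B_i=\infty$, this is the model of Deng et al.

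**Ties.** For revenue guarantees, we assume that each buyer satisfies at least one of two conditions:

- her valuation is almost surely strictly increasing under inclusion;
- among her best responses, she uses one with the largest expected payment.

For one item, the first follows from the non-atomicity assumed by Deng et al., and the second is their convention for binary distributions. Some such condition is needed already for one item. Suppose buyer $i$ has value $2^{i+1}$ with probability $2^{-i-1}$, and otherwise has value $0$ and declines. Then every price earns at most $2$, while the optimal welfare is at least $n/2$.

**Lemma 1.** *Either $\mathrm{Pay}_i=\min\{\mathrm{Val}_i,B_i\}$ for every $i$, or every item with a positive price is sold almost surely.*

*Proof.* Suppose $\mathrm{Pay}_i<\min\{\mathrm{Val}_i,B_i\}$, and buyer $i$ leaves a positively priced item with positive probability. Let her instead buy all of $A_i$ with a small probability. This is feasible, raises her payment, and does not lower her value. If $v_i$ is strictly increasing, it raises her value. Under either condition we have a contradiction. $\square$

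**Seller's objective and benchmark.** The revenue is $\mathrm{Rev}=\sum_i\mathrm{Pay}_i=\sum_j(1-u_j)p_j$. We compare it with
$$\mathrm{OPT}=\max\sum_i\min\{B_i,\mathbb E[v_i(O_i)]\},$$
where the maximum is over randomized rules mapping valuation profiles to disjoint bundles $O_1,\dots,O_n$. This is the optimal liquid welfare. Without budgets it is the expected maximum welfare. We assume $\mathrm{OPT}>0$.

Fix an optimal rule. By sometimes giving buyer $i$ nothing, we may assume $\mathbb E[v_i(O_i)]\le B_i$. The XOS property gives random variables $Y_{ij}\ge0$, zero for $j\notin O_i$, such that
$$\sum_jY_{ij}=v_i(O_i)\qquad\text{and}\qquad\sum_{j\in T}Y_{ij}\le v_i(T)\quad\text{for all }T\subseteq[m].$$
Call $Y_j=\sum_iY_{ij}$ the *contribution* of item $j$, so that $\mathrm{OPT}=\sum_j\mathbb E[Y_j]$. Let $M_{ij}(p)=\mathbb E[Y_{ij}\mathbf 1\{Y_{ij}\ge p\}]$. At most one term of $Y_j$ is nonzero, so $\sum_iM_{ij}(p)=\mathbb E[Y_j\mathbf 1\{Y_j\ge p\}]$.

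**Lemma 2.** *For all prices and every buyer $i$, we have $\min\{\mathrm{Val}_i,B_i\}\ge\sum_ja_{ij}M_{ij}(p_j)$.*

*Proof.* Buyer $i$ could draw $(Y'_{ij})_j$ from the conditional law of $(Y_{ij})_j$ given $v_i$, independently of $A_i$, and buy $T=\{j\in A_i:Y'_{ij}\ge p_j\}$. In every realization,
$$p(T)\le\sum_{j\in T}Y'_{ij}\le v_i(T).\tag{1}$$
The middle term has expectation $\sum_ja_{ij}M_{ij}(p_j)\le\mathbb E[v_i(O_i)]\le B_i$. So this strategy is feasible, and a best response obtains at least as much value. $\square$

## 3 Warm-up: Posted Pricing with Exchangeable Items

Items are *exchangeable* if each buyer's valuation distribution is invariant under permutations of the items. This covers one item, identical units, and additive buyers whose values are i.i.d. across items. Different buyers may have different distributions.

**Proposition 2.** *With exchangeable items and XOS buyers, possibly with budgets, some common price for all items gives $\mathrm{Rev}\ge\frac9{23}\mathrm{OPT}$ in every arrival order.*

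*Proof.* Relabel the items uniformly at random before computing the $O_i$ and $Y_{ij}$, and undo the relabeling afterwards. The law of $Y_{ij}$ then does not depend on $j$, and $\mathrm{OPT}=m\,\mathbb E[Y_1]$. Let $M(p)=\sum_iM_{i1}(p)$.

Post a common price $p>0$, and let $L_i=\sum_ja_{ij}$. In the first case of Lemma 1, Lemma 2 gives
$$p(L_i-L_{i+1})=\mathrm{Pay}_i\ge L_iM_{i1}(p).$$
Hence $L_{i+1}\le L_ie^{-M_{i1}(p)/p}$, and $\mathrm{Rev}\ge m f(p)$ for $f(p)=p(1-e^{-M(p)/p})$. In the second case, $\mathrm{Rev}=mp\ge mf(p)$.

Let $R=\sup_pf(p)\in(0,\mathbb E[Y_1]]$. For $p>R$ we have $M(p)/p\le-\ln(1-R/p)$. So for $t>R$,
$$\mathbb E[Y_1]\le t+\mathbb E[(Y_1-t)^+]=t+t\int_t^\infty\frac{M(p)}{p^2}\,dp\le t\Big(1+\sum_{k\ge1}\frac{(R/t)^k}{k^2}\Big).$$
Take $t=R/0.9$. The series equals $1.2997\ldots<1.3$, so $R>\frac9{23}\mathbb E[Y_1]$. Any $p$ with $f(p)$ close enough to $R$ works. $\square$

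Here it did not matter which items a buyer spent her surplus on. With heterogeneous items it does.

## 4 Posted Pricing with Additive Buyers

In this section buyers are additive and have no budgets. We repeatedly use one property of best responses:

> $(\ast)$ Almost surely, buyer $i$ buys every available item $j$ with $v_{ij}\ge p_j$ and $v_{ij}>0$.

Indeed, adding such an item raises her value, and by at least as much as her payment.

**The constant $C$.** The function $\phi(s)=s-\ln(1+s)$ is an increasing bijection of $(0,\infty)$. Let $\xi$ be a positive random variable with $\Pr[\xi>s]=(1+\phi(s))^{-2}$. Then $\Pr[\phi(\xi)>x]=(1+x)^{-2}$, so
$$\mathbb E[\min\{z,\phi(\xi)\}]=\frac z{1+z}\qquad\text{for }z\in[0,\infty],\tag{2}$$
where the right side is $1$ at $z=\infty$. Substituting $1+s=e^y$ gives
$$\mathbb E[\xi]=\int_0^\infty\frac{e^{-y}\,dy}{(1-ye^{-y})^2}=\sum_{k\ge1}k\int_0^\infty y^{k-1}e^{-ky}\,dy=\sum_{k\ge1}\frac{k!}{k^k}=C-1.\tag{3}$$

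**Tail functions.** A *tail function* is a non-increasing, left-continuous function $h:(0,\infty)\to[0,\infty]$ that is integrable near infinity. Define
$$\rho_h(p)=h(p)+\frac1p\int_p^\infty h(t)\,dt.$$
This function is non-increasing and left-continuous, and tends to $0$ as $p\to\infty$. Unless $h\equiv0$, it tends to $\infty$ as $p\to0$. So for $r>0$ we may define
$$p_h(r)=\max\{p>0:\rho_h(p)\ge r\},$$
with $p_h(r)=0$ if $h\equiv0$. For $p>0$, we have $\rho_h(p)\ge r$ if and only if $p\le p_h(r)$.

### 4.1 An Upper Bound Strictly below $1/e$

**Theorem 4.** *For every $\varepsilon>0$, there is an instance with additive buyers, strictly positive values and a fixed, known arrival order, such that for all item prices and all best responses,*
$$\mathrm{Rev}\le\sum_i\mathrm{Val}_i\le(1/C+\varepsilon)\,\mathrm{OPT}.$$

The instance has one group of buyers per item. Each group is a copy of the following gadget.

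**Lemma 3.** *For every $\eta>0$, there are $0<y_1<\dots<y_K$ and independent random variables $X_\ell\in\{0,y_\ell\}$ with $\mathbb E[\max_\ell X_\ell]\ge C-\eta$ and the following property. For $p>0$, let $Z_p$ be the first of $X_1,\dots,X_K$ that is at least $p$, or $0$ if there is none. Then $V(p)=\mathbb E[Z_p]$ and $U(p)=\mathbb E[(Z_p-p)^+]$ satisfy*
$$V(p)\le1+U(p)/p.$$

Both proofs are in the appendix, and we describe the idea here. Group $j$ wants item $j$ and has a tiny value for later items. If item $j$ is still available at price $p$, the group obtains value $V(p)$. It spends its surplus $U(p)$ on the cheapest later items, removing about $U(p)/p$ of them before their own groups arrive. By Lemma 3, each item used up yields value at most $1$, whereas the optimum gets nearly $C$ per item. Unequal prices help only when the cheapest remaining price rises, and the total gain from this is $O(\log m)$.

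### 4.2 A Matching Approximation Guarantee

Let $h_j(t)$ be the *odds* that some buyer values item $j$ at $t$ or more:
$$h_j(t)=\frac{\Pr[\max_iv_{ij}\ge t]}{\Pr[\max_iv_{ij}<t]}\in[0,\infty].$$
This is a tail function, since $\mathbb E[\max_iv_{ij}]<\infty$.

**Theorem 5.** *For any numbers of items and additive buyers, there is an $r>0$ such that the prices $p_j=p_{h_j}(r)$ give $\mathrm{Rev}\ge\mathrm{OPT}/C$ in every arrival order.*

The proof uses three lemmas. The first explains why all items share one parameter $r$: it then no longer matters where the surplus is spent. It holds for XOS buyers with budgets as well.

**Lemma 4.** *Let $W=\sum_i\min\{\mathrm{Val}_i,B_i\}$ and $P=\sum_jp_j$. If $W\ge r\sum_ju_jp_j$, then $\mathrm{Rev}\ge\frac r{1+r}P$.*

*Proof.* The hypothesis says $W\ge r(P-\mathrm{Rev})$. By Lemma 1, either $\mathrm{Rev}=W$ or $\mathrm{Rev}=P$. Both give the claim. $\square$

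The second lemma supplies this hypothesis. An item that often remains unsold was available even more often to earlier buyers, and the odds measure this effect.

**Lemma 5.** *If $p_j>0$ and $u_j>0$, then $\sum_i\mathbb E[v_{ij}\mathbf 1\{j\in S_i\}]\ge u_j\,p_j\,\rho_{h_j}(p_j)$.*

A common $r$ may be a poor choice for any particular item. The third lemma shows that a fixed average over $r$ is good for every item simultaneously.

**Lemma 6.** *For every tail function $h$ and every $s>0$,*
$$\int_0^\infty\min\{h(t),\phi(s)\}\,dt\le\frac{1+s}s\int_0^s\frac r{1+r}\,p_h(r)\,dr.$$

Lemmas 5 and 6 are proved in the appendix.

*Proof of Theorem 5.* Post the prices $p_j=p_{h_j}(r)$. Summing Lemma 5 over the items with $u_jp_j>0$ gives $\sum_i\mathrm{Val}_i\ge r\sum_ju_jp_j$. By Lemma 4, in every arrival order,
$$\mathrm{Rev}\ge g(r):=\frac r{1+r}\sum_jp_{h_j}(r).$$
Suppose that $g(r)<\mathrm{OPT}/C$ for all $r>0$. Summing Lemma 6 over items gives
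$$\sum_j\int_0^\infty\min\{h_j(t),\phi(s)\}\,dt<(1+s)\,\frac{\mathrm{OPT}}C\qquad\text{for all }s>0.$$
Put $s=\xi$ and take expectations. By (2), the left side becomes
$$\sum_j\int_0^\infty\frac{h_j(t)}{1+h_j(t)}\,dt=\sum_j\mathbb E[\max_iv_{ij}]=\mathrm{OPT}.$$
By (3), the right side also becomes $\mathrm{OPT}$, which contradicts the strict inequality. $\square$

**Remark on information.** The seller needs only the distribution of each item's highest value, and a one-dimensional search over $r$. The arrival order and the correlations across items play no role.

## 5 Combinatorial Auctions with XOS Buyers and Budgets

Property $(\ast)$ fails with substitutes or budgets, and Lemma 2 takes its place. Let $c=3.14619\ldots$ be the root of $c-\ln c=2$ with $c>1$. Then $\phi(c-1)=1$ and $1/c>0.3178$.

**The mechanism.** In this section, let $h_j(t)=\Pr[Y_j\ge t]$, where $Y_j$ is the contribution of item $j$. Then $p\,\rho_{h_j}(p)=\mathbb E[Y_j\mathbf 1\{Y_j\ge p\}]$. We again post $p_j=p_{h_j}(r)$, which is the largest $p$ with $\mathbb E[Y_j\mathbf 1\{Y_j\ge p\}]\ge rp$.

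**Theorem 6.** *For any numbers of items and XOS buyers, possibly with budgets, there is an $r\in(0,c-1]$ for which these prices give $\mathrm{Rev}\ge\mathrm{OPT}/c$ in every arrival order.*

*Proof.* Sum Lemma 2 over buyers and use $a_{ij}\ge u_j$:
$$\sum_i\min\{\mathrm{Val}_i,B_i\}\ge\sum_ju_j\,\mathbb E[Y_j\mathbf 1\{Y_j\ge p_j\}]\ge r\sum_ju_jp_j.\tag{4}$$
By Lemma 4, $\mathrm{Rev}\ge g(r):=\frac r{1+r}\sum_jp_{h_j}(r)$. Since $h_j\le1=\phi(c-1)$, Lemma 6 with $s=c-1$ gives
$$\mathrm{OPT}=\sum_j\int_0^\infty h_j(t)\,dt\le c\cdot\frac1{c-1}\int_0^{c-1}g(r)\,dr.\tag{5}$$
So $g(r)\ge\mathrm{OPT}/c$ for some $r\in(0,c-1]$. $\square$

**Constraints in every realization.** The $1/4$ bounds of Deng et al. [2022] and Kroll and Reiffenhäuser [2026] are proved in a different model. There, a value maximizer picks $S_i\subseteq A_i$ maximizing $v_i(S_i)$ subject to $p(S_i)\le\hat v_i(S_i)$, where $\hat v_i=\min\{v_i,B_i\}$. The pairs $(v_i,B_i)$ are random and independent across buyers, and no tie condition is imposed. We improve the ratio for value maximizers in that model too.

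**Proposition 3.** *In this model, there are anonymous item prices such that, in every arrival order,*
$$\mathbb E\Big[\sum_i\hat v_i(S_i)\Big]\ge\frac1c\,\mathbb E\Big[\max_{O_1,\dots,O_n\text{ disjoint}}\sum_i\hat v_i(O_i)\Big].$$

## 6 Conclusion and Future Work

Anonymous prices extract a constant fraction of the optimal welfare as revenue from value maximizers, however many items are for sale. For additive buyers the best fraction is exactly $1/C$. For XOS buyers it lies between $0.3178$ and $0.3473$, and we leave this gap open. It would also be interesting to know how the additive ratio depends on $m$, and how much can be gained by changing prices as items sell.

## A Omitted Proofs

*Proof of Lemma 3.* Let $h^*(t)=\infty$ for $t\le1$, and for $t>1$ let
$$h^*(t)=\phi\Big(\frac1{t-1}\Big)=\frac1{t-1}+\ln\Big(1-\frac1t\Big).$$
An antiderivative is $t\ln(1-1/t)$, which tends to $-1$ at infinity. Therefore
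$$p\,\rho_{h^*}(p)=p\,h^*(p)+\int_p^\infty h^*(t)\,dt=\frac1{p-1}\qquad\text{for }p>1.$$
At $p=1+1/s$, this says $\int_0^\infty\min\{h^*,\phi(s)\}=s$. By (2) and (3), it follows that $\int_0^\infty h^*/(1+h^*)=C-1$.

We now discretize and add a rare high value. For an integer $N$ and a number $H>N$, let
$$h^\circ(t)=\min\{N,h^*(\lceil Nt\rceil/N)\}\,\mathbf 1\{t\le N\},\qquad h(t)=h^\circ(t)+\tfrac1H\mathbf 1\{t\le H\}.$$
Both are finite tail functions with finitely many steps, and $h^\circ\le h^*$. We have
$$\int_0^\infty\frac h{1+h}\ge\int_0^N\frac{h^\circ}{1+h^\circ}+\frac{H-N}{H+1}.$$
By dominated convergence, the integral on the right tends to $C-1$ as $N\to\infty$. Choose $N$ and then $H$ so that the right side is at least $C-\eta$.

The second summand of $h$ contributes at most $1$ to $p\,\rho_h(p)$. So $p\,\rho_h(p)\le\frac1{p-1}+1$ for $p>1$, and hence
$$(p-1)\rho_h(p)\le1\qquad\text{for all }p>0.\tag{6}$$

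Let $y_1<\dots<y_K=H$ be the jump points of $h$. Put $d_\ell=h(y_\ell)$ and $d_{K+1}=0$, and let
$$\Pr[X_\ell=0]=\frac{1+d_{\ell+1}}{1+d_\ell}.$$
The product telescopes to $\Pr[\max_\ell X_\ell<t]=1/(1+h(t))$. Thus $\mathbb E[\max_\ell X_\ell]=\int_0^\infty h/(1+h)\ge C-\eta$.

Similarly, $\Pr[Z_p=y_\ell]=(d_\ell-d_{\ell+1})/(1+h(p))$ whenever $y_\ell\ge p$. Since $\sum_{\ell:y_\ell\ge p}y_\ell(d_\ell-d_{\ell+1})=p\,\rho_h(p)$, we obtain
$$V(p)=\frac{p\,\rho_h(p)}{1+h(p)},\qquad U(p)=V(p)-\frac{p\,h(p)}{1+h(p)}.$$
By (6),
$$1+\frac{U(p)}p-V(p)=\frac{1-(p-1)\rho_h(p)}{1+h(p)}\ge0.\qquad\square$$

*Proof of Theorem 4.* Take the gadget of Lemma 3 and let $H=y_K$. Take $m$ large enough that $\delta=1/m<y_1$, and let $\delta'=\delta^2/(2H)$.

**The instance.** Buyers arrive in phases $0,1,\dots,m$. Phase $0$ has one buyer, who values every item at $\delta$. Phase $j\ge1$ has buyers $(j,1),\dots,(j,K)$, in that order. Buyer $(j,\ell)$ is independently *active* with probability $\Pr[X_\ell=y_\ell]$. Her values are:

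- for item $j$, the value $y_\ell$ if she is active and $\delta'$ otherwise;
- for each item $k>j$, the value $\delta$;
- for each item $k<j$, the value $\delta'$.

Thus $\mathrm{OPT}\ge m(C-\eta)$.

**Accounting.** Fix any prices and best responses. For $j\ge1$, define:

- $w_j\le H$, the expected value that active buyers of phase $j$ obtain from item $j$;
- $b_j$, the probability that item $j$ is available when phase $j$ starts;
- $z_j$, the expected number of items $k>j$ sold in phase $j$.

Every purchase not counted in some $w_j$ has value at most $\delta$, so the welfare is at most $1+\sum_jw_j$. An item sold before its own phase is unavailable when that phase starts, so
$$\sum_j(b_j+z_j)\le m.\tag{7}$$

For $0\le j\le m$, let $\pi_j$ be the lowest price among items $k>j$ that are available with positive probability after phase $j$. Set $\pi_j=\infty$ if there is no such item. By $(\ast)$, the first buyer takes every item priced at most $\delta$, so all items available afterwards cost more than $\delta$. Hence
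$$\delta<\pi_0\le\pi_1\le\dots\le\pi_m=\infty,\qquad\text{and}\qquad p_j\ge\pi_{j-1}\ \text{ whenever }b_j>0.$$

A buyer $(j,\ell)$ with $y_\ell<p_j$ values every available item strictly below its price, so she buys nothing. Let $J$ be the first index with $\pi_J>H$. For $j>J$, either $b_j=0$ or $p_j>H$, and therefore $w_j=0$.

**Phases before $J$.** Fix $1\le j<J$ with $b_j>0$, and let $k^*>j$ be an item attaining $\pi_j\le H$. Every buyer of phase $j$ leaves $k^*$ unsold with positive probability. This has two consequences for her.

First, her ROI constraint is tight, since otherwise she could buy $k^*$ slightly more often.

Second, she almost surely makes no purchase whose ratio of value to price is below $\delta/\pi_j$. Otherwise she could make that purchase slightly less often and buy $k^*$ slightly more often, keeping her expected payment fixed and raising her value. This rules out items $k>j$ priced above $\pi_j$. It also rules out purchases of value $\delta'$, whose ratio is below $\delta'/\delta<\delta/H\le\delta/\pi_j$.

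Together with $(\ast)$, this shows that item $j$, if available, goes to the first active buyer of the phase with $y_\ell\ge p_j$. If there is no such buyer, it is not sold in this phase. The activity of these buyers is independent of earlier phases. So $w_j=b_jV(p_j)$, and the phase's expected value minus payment on item $j$ is $b_jU(p_j)$.

All ROI constraints in the phase are tight, so this surplus equals the expected payment minus value on the other purchases. These are items $k>j$ priced at most $\pi_j$, which gives $b_jU(p_j)\le\pi_jz_j$. By Lemma 3,
$$w_j\le b_j+\frac{b_jU(p_j)}{p_j}\le\frac{\pi_j}{\pi_{j-1}}(b_j+z_j).$$
Consequently,
$$w_j\le b_j+z_j+w_j\Big(1-\frac{\pi_{j-1}}{\pi_j}\Big)\le b_j+z_j+H\ln\frac{\pi_j}{\pi_{j-1}}.$$
This bound also holds when $b_j=0$, since then $w_j=0$.

**Summing up.** Over $1\le j<J$, the logarithms sum to at most $\ln(H/\delta)$. If $J\ge1$, then $w_J\le H$. With (7),
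$$\frac{\sum_i\mathrm{Val}_i}{\mathrm{OPT}}\le\frac{m+H\ln(Hm)+H+1}{m(C-\eta)}.$$
Since $H$ depends only on $\eta$, taking $\eta$ small and then $m$ large proves the welfare bound. Revenue is at most welfare by the ROI constraints. $\square$

*Proof of Lemma 5.* Write $p=p_j$ and $F_i(t)=\Pr[v_{ij}<t]$. By $(\ast)$ and the independence of $A_i$ and $v_i$, we have $a_{i+1,j}\le a_{ij}F_i(p)$. So for every $t\ge p$,
$$0<u_j\le a_{ij}\prod_{k\ge i}F_k(p)\le a_{ij}\prod_{k\ge i}F_k(t).$$
It follows that
$$\sum_ia_{ij}(1-F_i(t))\ge u_j\sum_i\Big(\frac1{\prod_{k\ge i}F_k(t)}-\frac1{\prod_{k>i}F_k(t)}\Big)=u_j\Big(\frac1{\prod_kF_k(t)}-1\Big)=u_jh_j(t).$$
By $(\ast)$ again, the expected value obtained from item $j$ is at least
$$\sum_ia_{ij}\,\mathbb E[v_{ij}\mathbf 1\{v_{ij}\ge p\}]=\sum_ia_{ij}\Big(p(1-F_i(p))+\int_p^\infty(1-F_i(t))\,dt\Big)\ge u_j\,p\,\rho_{h_j}(p).\qquad\square$$

*Proof of Lemma 6.* Assume $h\not\equiv0$, and let $\tau=p_h(s)>0$. By Tonelli's theorem,
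$$\int_\tau^\infty\frac{\rho_h(p)}p\,dp=\int_\tau^\infty\frac{h(t)}t\,dt+\int_\tau^\infty h(t)\Big(\frac1\tau-\frac1t\Big)dt=\frac1\tau\int_\tau^\infty h(t)\,dt.$$
For $p>\tau$ we have $\rho_h(p)<s$, and hence $\rho_h(p)=\int_0^s\mathbf 1\{p\le p_h(r)\}\,dr$. Also $p_h(r)\ge\tau$ for $r\le s$. Exchanging the order of integration again,
$$\int_\tau^\infty h(t)\,dt=\tau\int_0^s\ln\frac{p_h(r)}\tau\,dr.$$

Let $\omega(r)=\frac{1+s}s\cdot\frac r{1+r}$. Applying $\ln x\le x-1$ to $x=\omega(r)p_h(r)/\tau$ gives
$$\tau\ln\frac{p_h(r)}\tau\le\omega(r)p_h(r)-\tau\big(1+\ln\omega(r)\big).$$
Since $\int_0^s\ln\frac r{1+r}\,dr=s\ln s-(1+s)\ln(1+s)$, we have
$$\int_0^s(1+\ln\omega(r))\,dr=s-\ln(1+s)=\phi(s).$$
Combining the last three displays,
$$\int_0^\infty\min\{h(t),\phi(s)\}\,dt\le\tau\phi(s)+\int_\tau^\infty h(t)\,dt\le\int_0^s\omega(r)p_h(r)\,dr.\qquad\square$$

*Proof of Proposition 3.* The function $\hat v_i$ is XOS. Indeed, if $v_i(S)>0$, an additive function supporting $v_i$ at $S$ supports $\hat v_i$ at $S$ after scaling by $\hat v_i(S)/v_i(S)$.

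Define the $Y_{ij}$ from the valuations $\hat v_i$ and their welfare-maximizing allocation. Post the prices of Section 5, and let $P=\sum_jp_j$ and $W=\mathbb E[\sum_i\hat v_i(S_i)]$.

Construct $T$ as in Lemma 2, conditioning on $(v_i,B_i)$. Inequality (1), applied to $\hat v_i$, shows that $T$ is feasible in every realization. So $v_i(S_i)\ge v_i(T)$, and therefore
$$\hat v_i(S_i)\ge\hat v_i(T)\ge\sum_{j\in T}Y'_{ij}.$$
Taking expectations and summing as in (4) gives $W\ge r\sum_ju_jp_j=r(P-\mathrm{Rev})$. Feasibility gives $\mathrm{Rev}\le W$, so $W\ge\frac r{1+r}P=g(r)$. By (5), some $r$ satisfies $g(r)\ge\frac1c\sum_j\mathbb E[Y_j]$, which is the claimed bound. $\square$
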